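# Multimodal Bandits: An Explicit Graves-Lai Constraint and Near-Linear Time Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Graves-Lai optimization problem of a stochastic bandit whose mean rewards have at most $m$ modes on a known graph. We prove that a most confusing parameter can always be obtained by changing at most three means, which makes the constraint explicit on every graph. For exponential-family rewards on a tree with $K$ arms, we then solve the problem to relative accuracy $\varepsilon$ in time $O(K\ln^4(K/\varepsilon))$, whatever $m$ and the means. The previous guarantee covered only trees and required time of order $\varepsilon^{-3}$ times a large polynomial in $K$. We also give efficient algorithms for arbitrary graphs and for general divergences.

## 1 Introduction

A learner faces $K\ge2$ arms. In round $t$ she pulls an arm $k(t)\in[K]$ and receives an independent reward with distribution $\nu_{k(t)}(\mu_{k(t)})$. Each $\nu_k$ is a known family parameterized by its mean, which ranges over an open interval $I$. The vector $\boldsymbol\mu\in I^K$ is unknown, and performance is measured by the regret
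$$R(\boldsymbol\mu,T)=T\max_k\mu_k-\sum_{t\le T}\mathbb E[\mu_{k(t)}].$$

The arms are the vertices of a known connected graph $G=([K],E)$. A *mode* of $\boldsymbol\mu$ is an arm whose mean strictly exceeds the mean of each of its neighbors. The learner knows an integer $m\ge2$ such that $\boldsymbol\mu$ has at most $m$ modes. This is the model of Réveillard and Combes [1], except that $G$ need not be a tree.

## 2 Related work and contribution

Lai and Robbins [2] found the optimal logarithmic regret of unstructured bandits. Graves and Lai [3] extended their bound to structured problems, where it becomes the value of a semi-infinite linear program. Generic algorithms such as those of [4, 5] must solve this program, or at least evaluate its constraint. For unimodal bandits the solution is explicit [6].

Multimodal bandits were studied by Saber and Maillard [7], whose algorithm explores the modes and their neighbors. The closest work to ours is [1], which shows that such local exploration can be arbitrarily suboptimal. Its main theorem solves the Graves-Lai problem on trees by discretization, dynamic programming and subgradient descent. We know of no later improvement.

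Several of our ingredients have precedents. The perturbation that raises one arm and levels a mode with a neighbor appears as an example in [1, Figure 2]. The mode-counting step of our lower bound on the constraint is used in the proof of [1, Proposition 11]. Two-arm transportation costs, and reductions to a scalar search, come from best-arm identification [8, 9]. Recursions over convex problems on trees are familiar from isotonic regression [10]. Successive piecewise-linear approximation is classical [11, 12], as is the link between convex costs under difference constraints and network flows [13].

**Our contribution.** We show that on any graph, no perturbation of more than three arms is ever needed. The Graves-Lai problem then reduces to a one-dimensional search over convex problems with two variables per constraint. The table gives the resulting times for relative accuracy $\varepsilon$, with $L=\ln(K/\varepsilon)$ and $\rho$ the ratio of the largest to the smallest positive gap.

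| | Graph | Rewards | Time |
|---|---|---|---|
| [1] | tree | e.g. Gaussian, gaps in $[1,2]$ | $O(\operatorname{diam}(G)K^9\varepsilon^{-3})$ |
| Theorem 2(i) | tree | exponential family | $O(KL^4)$ |
| Theorem 2(ii) | any | exponential family | $O(m^2(\lvert E\rvert+m^2)L^3)$ |
| Theorem 2(iii) | any | exponential family | $\lvert E\rvert\varepsilon^{-1}L^{O(1)}$ |
| Theorem 2(iv) | any | Gaussian | $\lvert E\rvert^{1+o(1)}(L+\ln\rho)^{O(1)}$ |

The bounds (i)–(iii) do not depend on $\boldsymbol\mu$. For the general divergences allowed in [1], Theorem 3 lowers the dependence on the accuracy from $\varepsilon^{-3}$ to $\varepsilon^{-1}$. Proposition 6 shows that no deterministic algorithm can improve this rate.

## 3 The Graves-Lai problem for multimodal bandits

**Notation.** Let $\mathcal F_{\le m}$ be the set of vectors in $I^K$ with at most $m$ modes. Fix $\boldsymbol\mu\in\mathcal F_{\le m}$ with a unique optimal arm $k^\star$. Write $\mu^\star=\max_k\mu_k$, $\mu_\star=\min_k\mu_k$ and $\Delta_k=\mu^\star-\mu_k$, and let $\Delta_{\min}$ be the smallest positive gap. Let $\mathcal M$ be the set of modes of $\boldsymbol\mu$, and $\mathcal N$ the set of modes and their neighbors. We define
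$$J=\mathcal M\setminus\{k^\star\},\quad W=\mathcal N\setminus\{k^\star\},\quad \mathcal O=[K]\setminus\mathcal N,\quad H=\{(j,\ell):j\in J,\ \ell\text{ a neighbor of }j\}.$$
Two modes are never adjacent, so $H$ is a bipartite graph between $J$ and $W\setminus J$. We write $x^+=\max(x,0)$.

**Assumptions on reward distributions.** Let $d_k(z)=D(\nu_k(\mu_k)\,\|\,\nu_k(z))$ and $a_k=d_k(\mu^\star)$.

**Assumption 1.** Each $d_k$ is strictly decreasing to the left of $\mu_k$, strictly increasing to its right, and continuous at every point of $[\mu_\star,\mu^\star]$.

**Assumption 2.** Each $d_k$ is $\mathfrak A$-Lipschitz on $[\mu_\star,\mu^\star]$, for a known $\mathfrak A$.

These are the assumptions of [1], imposed only at the given $\boldsymbol\mu$, with the continuity used in its proofs made explicit. Assumption 1 holds throughout. Our results need Assumption 2 only in Section 5.

**Regret lower bound.** An algorithm with subpolynomial regret on all of $\mathcal F_{\le m}$ satisfies $\liminf_T R(\boldsymbol\mu,T)/\ln T\ge C(m,\boldsymbol\mu)$ [3; 1, Proposition 1]. Here $C(m,\boldsymbol\mu)$ is the value of
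$$\text{minimize}_{\boldsymbol\eta\ge0}\ \boldsymbol\eta^\top\boldsymbol\Delta\quad\text{subject to}\quad g(\boldsymbol\eta):=\inf_{\boldsymbol\lambda\in\mathcal B}\sum_k\eta_kd_k(\lambda_k)\ge1.\tag{$P_{GL}$}$$
The set $\mathcal B$ of confusing parameters consists of the $\boldsymbol\lambda\in\mathcal F_{\le m}$ with $\lambda_{k^\star}=\mu^\star$ whose optimal arm is unique and differs from $k^\star$. Section 5 treats the variant in which $\boldsymbol\lambda$ may have several optimal arms.

**The known guarantee.** Define
$$\mathfrak B=\frac1{\Delta_{\min}}\sum_{k\ne k^\star}\frac{\Delta_k}{a_k},\qquad \gamma=2\max_{k\ne k^\star}\frac{\Delta_k}{a_k},$$
$$\mathfrak C=K\operatorname{diam}(G)(\mu^\star-\mu_\star)\mathfrak A\mathfrak B,\qquad \mathfrak F=\sqrt K\,\mathfrak B\big(\|\boldsymbol\Delta\|_2+\gamma K^{3/2}\mathfrak A(\mu^\star-\mu_\star)\big).$$

**Theorem 1** ([1], Theorem 2 and Appendix E). *Let $G$ be a tree and let Assumptions 1 and 2 hold. For integers $n,t$, one can compute in time $O(Knt)$ a feasible solution to $P_{GL}$ of value at most*
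$$\Big(1-\frac{\mathfrak C}n-\frac{2\mathfrak F}{\gamma\sqrt t}\Big)^{-1}\Big(C(m,\boldsymbol\mu)+\frac{\mathfrak F}{\sqrt t}\Big),$$
*provided that the first factor is positive.*

For unit-variance Gaussian rewards with positive gaps in $[1,2]$, we have $\mathfrak C\asymp\operatorname{diam}(G)K^2$ and $\mathfrak F/\gamma\asymp K^3$. This gives the first row of the table.

**Model of computation.** For $(j,\ell)\in H$ and $p,q\ge0$, define the transportation cost
$$\Phi_{j\ell}(p,q)=\min_{z\in[\mu_\ell,\mu_j]}\{p\,d_j(z)+q\,d_\ell(z)\}.$$
It is continuous, concave, nondecreasing, homogeneous of degree one, and positive when $p,q>0$.

We count operations on real numbers, including rounding and square roots, and evaluations of $d_k$. In Section 4 an evaluation of $\Phi_{j\ell}$ also counts as one operation. This is justified when the arms share a one-parameter exponential family, such as the Gaussian, Bernoulli or Poisson family. The minimizer is then $z=(p\mu_j+q\mu_\ell)/(p+q)$ [8]. Section 5 dispenses with this convention.

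## 4 A near-linear time algorithm to solve the Graves-Lai problem

We first compute the constraint, then solve a family of subproblems indexed by a scalar, and finally optimize over that scalar. The proofs are in Appendix A.

### 4.1 Reducing the constraint of $P_{GL}$ to three-arm perturbations

**An explicit constraint.** When $\boldsymbol\mu$ has $m$ modes, making an arm of $\mathcal O$ optimal requires removing a mode. Lowering a mode could create new modes among its neighbors, which suggests that changes may have to spread through the graph. The next result shows that they never need to, because it is useless to lower a mode below its highest neighbor.

**Proposition 1.** *Let $\boldsymbol\eta\ge0$. If $|\mathcal M|<m$ or $\mathcal O=\emptyset$, then $g(\boldsymbol\eta)=\min_{k\ne k^\star}\eta_ka_k$. Otherwise,*
$$g(\boldsymbol\eta)=\min\Big\{\min_{k\in W}\eta_ka_k,\ \ \min_{k\in\mathcal O}\eta_ka_k+\min_{(j,\ell)\in H}\Phi_{j\ell}(\eta_j,\eta_\ell)\Big\}.\tag{1}$$

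The constraint can thus be evaluated exactly in time $O(|E|)$. The first case is [1, Proposition 3], and there the Lai-Robbins rates $\eta_k=1/a_k$ solve $P_{GL}$. From now on we assume that $|\mathcal M|=m$ and $\mathcal O\ne\emptyset$, and we set $\eta_{k^\star}=0$.

**A one-parameter family of subproblems.** In (1), the arms of $\mathcal O$ interact with the others through a single number, the cost of removing a mode. For $s\ge0$, let $V(s)$ be the value of
$$\text{minimize}\ \sum_{k\in W}\eta_k\Delta_k\quad\text{subject to}\quad\eta_ka_k\ge1\ \ (k\in W),\qquad\Phi_{j\ell}(\eta_j,\eta_\ell)\ge s\ \ ((j,\ell)\in H).\tag{$P(s)$}$$

**Proposition 2.** *Let $C_{\mathcal O}=\sum_{k\in\mathcal O}\Delta_k/a_k$ and $F(s)=V(s)+(1-s)C_{\mathcal O}$. Then*
$$C(m,\boldsymbol\mu)=\min_{s\in[0,1]}F(s).$$
*For $s\in[0,1]$, any feasible point of $P(s)$, completed by $\eta_k=(1-s)/a_k$ on $\mathcal O$, is feasible for $P_{GL}$. Moreover, $V$ is convex and nondecreasing, and $V(\alpha s)\le\alpha V(s)$ for $\alpha\ge1$.*

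It is therefore optimal to sample all arms of $\mathcal O$ at a common fraction of their Lai-Robbins rates.

**Illustration.** Take the example of [1]: a line graph with $\boldsymbol\mu=(1,2,4,2,3)$, $m=2$ and unit-variance Gaussian rewards. Here $\mathcal O=\{1\}$, $C_{\mathcal O}=2/3$ and $H=\{(5,4)\}$. The Lai-Robbins rates on $W$ cost $4$ and give $\Phi_{54}=1/5$, so $V(s)=4$ for $s\le1/5$.

Choosing $z=2.8$ shows that $\Phi_{54}\le0.02\eta_5+0.32\eta_4$, whence $V(s)\ge4+6.25(s-1/5)$. The optimum is thus at $s=1/5$, and
$$C(2,\boldsymbol\mu)=68/15,\qquad\boldsymbol\eta^\star=(8/45,\ 1/2,\ 0,\ 1/2,\ 2).$$

### 4.2 Solving the subproblems via implicit polygons

**Removing the dependence on the means.** The problem $P(0)$ is solved by $\eta_k=1/a_k$. For $s>0$, set
$$\theta=\max\Big\{\max_{k\in W}\frac{\Delta_k}{a_k},\ \max_{(j,\ell)\in H}\frac s{\Phi_{j\ell}(1/\Delta_j,1/\Delta_\ell)}\Big\},$$
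$$y_k=\frac{\eta_k\Delta_k}\theta,\qquad b_k=\frac{\Delta_k}{\theta a_k},\qquad\phi_{j\ell}(p,q)=\frac\theta s\,\Phi_{j\ell}\Big(\frac p{\Delta_j},\frac q{\Delta_\ell}\Big).$$
Then $P(s)$ becomes
$$\text{minimize}\ \sum_{k\in W}y_k\quad\text{subject to}\quad\boldsymbol y\ge\boldsymbol b,\qquad\phi_{j\ell}(y_j,y_\ell)\ge1\ \ ((j,\ell)\in H),\tag{2}$$
with value $v^\star=V(s)/\theta$.

**Replacing the constraints by polygons.** Fix $\delta\in(0,1/10]$, and let $h=\delta/K$ and $Q=\lfloor K/h\rfloor+2$. For each $(j,\ell)\in H$, define
$$A_i=\frac{(i,Q-i)}{\phi_{j\ell}(i,Q-i)}\quad(1\le i<Q),\qquad\mathcal R_{j\ell}=\operatorname{conv}\{A_1,\dots,A_{Q-1}\}+\mathbb R_+^2.$$
The *polygonal problem* is (2) with each edge constraint replaced by $(y_j,y_\ell)\in\mathcal R_{j\ell}$. We denote its value by $\tilde v$. The polygons are never stored. We access them through
$$\psi_{j\ell}(p)=\min\{q:(p,q)\in\mathcal R_{j\ell}\},\qquad\psi_{\ell j}(q)=\min\{p:(p,q)\in\mathcal R_{j\ell}\}.$$

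**Proposition 3.** *We have $1\le v^\star\le K$ and $\tilde v\le v^\star+\delta$. Every feasible point of the polygonal problem is feasible for (2), and $(1+h)\mathbf 1$ is such a point. On their domains, $\psi_{j\ell}$ and $\psi_{\ell j}$ are convex, nonincreasing and at most $Q$. A value and a subgradient of either can be computed in time $O(\ln Q)$.*

**Solving the subproblems.** On a tree, one downward and one upward pass give a subgradient of the optimal cost with respect to the root variable. We root the tree at a centroid, find that variable by bisection, and recurse on the remaining components. On other graphs we either eliminate all variables except the $m-1$ indexed by $J$, or solve a short sequence of covering or flow problems.

**Proposition 4.** *Let $\Lambda=\ln(K/\delta)$. A feasible point of $P(s)$ of value at most $(1+\delta)V(s)$ can be computed:*

*(i) on a tree, in time $O(K\Lambda^3)$ and memory $O(K)$;*

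*(ii) on any graph, in time $O(m^2(|E|+m^2)\Lambda^2)$;*

*(iii) on any graph, in expected time $|E|\delta^{-1}\Lambda^{O(1)}$, where the bound on the value may fail with probability at most $(\delta/K)^2$;*

*(iv) on any graph, for unit-variance Gaussian rewards, in expected time $|E|^{1+o(1)}(\Lambda+\ln\rho)^{O(1)}$.*

### 4.3 Solving $P_{GL}$ via ternary search

It remains to minimize $F$, which we can evaluate only approximately and whose slope may be arbitrarily large. The homogeneity in Proposition 2 takes the place of a Lipschitz bound.

**Proposition 5.** *With $O(\ln(1/\delta))$ calls to a $(1+\delta)$-approximate solver for $P(s)$, one obtains a feasible solution to $P_{GL}$ of value at most $(1+4\delta)C(m,\boldsymbol\mu)$.*

**Putting it all together.** Propositions 4 and 5 with $\delta=\varepsilon/5$, and a union bound in case (iii), give the main result.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$ and $L=\ln(K/\varepsilon)$. Under Assumption 1, and with unit-cost evaluations of $\Phi_{j\ell}$, a feasible solution $\boldsymbol\eta$ to $P_{GL}$ such that*
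$$\boldsymbol\eta^\top\boldsymbol\Delta\le(1+\varepsilon)\,C(m,\boldsymbol\mu)$$
*can be computed:*

*(i) on a tree, deterministically, in time $O(KL^4)$ and memory $O(K)$;*

*(ii) on any graph, deterministically, in time $O(m^2(|E|+m^2)L^3)$;*

*(iii) on any graph, in expected time $|E|\varepsilon^{-1}L^{O(1)}$, where the bound on the value holds with probability at least $1-1/K$;*

*(iv) on any graph, for unit-variance Gaussian rewards, in expected time $|E|^{1+o(1)}(L+\ln\rho)^{O(1)}$.*

*All implied constants are absolute.*

Since the output has $K$ entries, (i) is optimal up to logarithmic factors.

## 5 General divergences and tied optimal arms

The proofs for this section are in Appendix B.

**General divergences.** We now give the algorithm only what it has in Theorem 1, namely evaluations of $d_k$ and the constant $\mathfrak A$. Let
$$\kappa=\min_{(j,\ell)\in H}\ \min_{k\in\{j,\ell\}}d_k\Big(\frac{\mu_j+\mu_\ell}2\Big),\qquad\mathfrak D=\mathfrak A(\mu^\star-\mu_\star)\min\{\mathfrak B,1/\kappa\}\le\frac{\mathfrak C}{K\operatorname{diam}(G)}.$$

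**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $n>\max(1,\mathfrak D)$ be an integer. With $O(|E|n)$ evaluations of the functions $d_k$, one can compute a feasible solution to $P_{GL}$ of value at most*
$$\Big(1-\frac{\mathfrak D}n\Big)^{-1}\Big(1+\frac1n\Big)C(m,\boldsymbol\mu).$$
*On a tree, the algorithm is deterministic and takes time $O(Kn+K\ln^5(Kn))$. On any graph, it takes expected time $|E|n\ln^{O(1)}(Kn)$, and the bound on the value holds with probability at least $1-1/K$.*

Compared with Theorem 1, the parameter $t$ has disappeared from both the running time and the error. For bounded $\mathfrak D$, accuracy $\varepsilon$ on a tree costs $O(K/\varepsilon)$ evaluations. This order cannot be improved.

**Proposition 6.** *Let $N\ge1$ and $0<\varepsilon\le1/200$. Let $G$ be the line graph with $K=8N+2$ arms, and let $m=N+1$. Consider a deterministic algorithm that accesses the distributions only by evaluating the $d_k$. Suppose it returns a feasible $(1+\varepsilon)$-approximate solution to $P_{GL}$ whenever Assumptions 1 and 2 hold with $\mathfrak A=3/2$ and $\mathfrak D\le18$. Then it makes at least $N/(400\varepsilon)$ evaluations on some such instance.*

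**Tied optimal arms.** Two adjacent arms with equal means are not modes, so it matters whether a confusing parameter may have several optimal arms. The sets in [1, Proposition 4] contain such vectors, and we cover this reading too.

Let $P_{GL}^+$ be $P_{GL}$ with $\mathcal B$ replaced by $\{\boldsymbol\lambda\in\mathcal F_{\le m}:\lambda_{k^\star}=\mu^\star<\max_k\lambda_k\}$. Let $E_{\mathcal O}$ be the set of edges inside $\mathcal O$, and define the fractional vertex cover value
$$\tau=\min\Big\{\sum_{k\in\mathcal O}x_k\frac{\Delta_k}{a_k}:\ \boldsymbol x\ge0,\ x_k+x_{k'}\ge1\text{ for all }(k,k')\in E_{\mathcal O}\Big\}.$$

**Proposition 7.** *In the first case of Proposition 1, the Lai-Robbins rates solve $P_{GL}^+$. Otherwise its value is*
$$\min_{s\in[0,1]}\{F(s)+(2s-1)^+\tau\}.$$
*Parts (i) and (iii) of Theorem 2 hold unchanged for $P_{GL}^+$. Parts (ii) and (iv) hold with one additional maximum flow computation.*

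## 6 Conclusion

The Graves-Lai constraint of multimodal bandits has an explicit form on every graph. Réveillard and Combes asked how the complexity of the problem depends on the numbers of arms and modes and on the graph. For exponential families it is linear in the size of the graph up to logarithmic factors, at high accuracy on trees and at any fixed accuracy on all graphs, regardless of $m$.

Our results concern the optimization problem, and we make no new claim about the regret of a particular bandit algorithm. They also rely on the strict definition of a mode used in [1]. Counting plateaus as modes leads to a different problem, which would be interesting to study.

## A Proofs of Section 4

### A.1 Proof of Proposition 1

**Lower bound.** Let $\boldsymbol\lambda\in\mathcal B$ have optimal arm $k$. Since $\lambda_k>\mu^\star$, arm $k$ contributes at least $\eta_ka_k$ to the cost $\sum_i\eta_id_i(\lambda_i)$. This suffices in the first case of the proposition, and also when $k\in W$.

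Suppose that $|\mathcal M|=m$ and $k\in\mathcal O$. Then $k$ is a mode of $\boldsymbol\lambda$ outside $\mathcal M$, so some $j\in\mathcal M$ is not a mode of $\boldsymbol\lambda$. Hence $j$ has a neighbor $\ell$ with $\lambda_\ell\ge\lambda_j$.

If $j=k^\star$, then $\ell\in W$ and $\lambda_\ell\ge\mu^\star$, so the cost is at least $\eta_\ell a_\ell$.

Otherwise $(j,\ell)\in H$. Let $z$ be the projection of $\lambda_j$ on $[\mu_\ell,\mu_j]$. It lies between $\lambda_j$ and $\mu_j$, so $d_j(z)\le d_j(\lambda_j)$. Either $z=\mu_\ell$ or $\mu_\ell<z\le\lambda_j\le\lambda_\ell$, so $d_\ell(z)\le d_\ell(\lambda_\ell)$. As $k,j,\ell$ are distinct, the cost is at least $\eta_ka_k+\Phi_{j\ell}(\eta_j,\eta_\ell)$.

**Upper bound.** Raising coordinate $k$ of a vector cannot create a mode other than $k$. Raise $\mu_k$ to $\mu^\star+\zeta$, for $k\ne k^\star$ and a small $\zeta>0$. The result is in $\mathcal B$ if $|\mathcal M|<m$. It is also in $\mathcal B$ if $k\in W$, because then either $k$ was already a mode or a neighboring mode disappears. Letting $\zeta\to0$ gives $g(\boldsymbol\eta)\le\eta_ka_k$ in these cases.

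For the second term of (1), choose $(j,\ell)\in H$ and $z\in[\mu_\ell,\mu_j]$ that jointly minimize $\eta_jd_j(z)+\eta_\ell d_\ell(z)$. Let $\ell'$ be a neighbor of $j$ with the largest mean. If $z<\mu_{\ell'}$, replace $(\ell,z)$ by $(\ell',\mu_{\ell'})$. The first summand does not increase and the second becomes zero. We may therefore assume that
$$z\ge\mu_i\quad\text{for every neighbor }i\text{ of }j.\tag{3}$$

Let $\boldsymbol\lambda$ agree with $\boldsymbol\mu$ except that $\lambda_j=\lambda_\ell=z$. We check that all its modes lie in $\mathcal M\setminus\{j\}$.

- The arm $j$ is not a mode, since it ties with $\ell$.
- No neighbor of $j$ is a mode, by (3).
- Any other arm keeps its mean, and none of its neighbors has been lowered. It can thus be a mode of $\boldsymbol\lambda$ only if it is a mode of $\boldsymbol\mu$.

So $\boldsymbol\lambda$ has at most $m-1$ modes, and $\lambda_{k^\star}=\mu^\star$. Raising any $k\in\mathcal O$ to $\mu^\star+\zeta$ now yields an element of $\mathcal B$. As $\zeta\to0$, its cost tends to $\eta_ka_k+\min_H\Phi_{j\ell}(\eta_j,\eta_\ell)$. ∎

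### A.2 Proof of Proposition 2

The completed vector is feasible by (1), so $C(m,\boldsymbol\mu)\le F(s)$ for every $s\in[0,1]$. Conversely, let $\boldsymbol\eta$ be feasible for $P_{GL}$, and set $s=\min\{1,\min_H\Phi_{j\ell}(\eta_j,\eta_\ell)\}$. By (1), the restriction of $\boldsymbol\eta$ to $W$ is feasible for $P(s)$, and $\eta_ka_k\ge1-s$ on $\mathcal O$. Hence $\boldsymbol\eta^\top\boldsymbol\Delta\ge F(s)$. The minima are attained because the feasible sets are closed and $\Delta_k>0$ for $k\ne k^\star$.

The constraints of $P(s)$ are jointly convex in $(\boldsymbol\eta,s)$ and tighten as $s$ grows, so $V$ is convex and nondecreasing. Finally, if $\boldsymbol\eta$ is feasible for $P(s)$ and $\alpha\ge1$, then $\alpha\boldsymbol\eta$ is feasible for $P(\alpha s)$. ∎

### A.3 Proof of Proposition 3

**The value of (2).** By the choice of $\theta$, the vector $\mathbf 1$ is feasible and makes some constraint tight. Feasibility gives $v^\star\le K$. If the tight constraint is $b_k=1$, then $v^\star\ge1$. If it is $\phi_{j\ell}(1,1)=1$, then every feasible $\boldsymbol y$ satisfies $1\le\phi_{j\ell}(y_j,y_\ell)\le\max(y_j,y_\ell)$, and again $v^\star\ge1$.

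**Approximation.** Fix an edge and drop its indices. The set $\{\phi\ge1\}$ is convex, is closed under increasing coordinates, and contains each $A_i$. It therefore contains $\mathcal R$. In the other direction, we claim that
$$\phi(p,q)\ge1\ \text{ and }\ p+q\le K\quad\Longrightarrow\quad(p+h,q+h)\in\mathcal R.$$
Indeed, $\sigma=(p+q+h)/Q$ is less than $h$, so some integer $i$ satisfies $p<\sigma i<p+h$. Then $q<\sigma(Q-i)<q+h$, and in particular $1\le i<Q$. Monotonicity gives $\sigma\phi(i,Q-i)\ge1$, whence
$$A_i\le\sigma\cdot(i,Q-i)\le(p+h,q+h).$$
Applying the claim to $\mathbf 1$ shows that $(1+h)\mathbf 1$ is feasible for the polygonal problem. Applying it to a solution of (2) gives $\tilde v\le v^\star+Kh=v^\star+\delta$.

**Evaluation.** The extreme points of $\mathcal R$ are among the $A_i$. Each $A_i$ lies on the boundary of $\mathcal R$, since $\phi(\alpha A_i)<1$ for $0<\alpha<1$. Each ray from the origin into the open quadrant meets this boundary exactly once, so the $A_i$ appear along it in the order of their indices.

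The boundary thus consists of a vertical half-line above $A_1$, the segments $[A_i,A_{i+1}]$, and a horizontal half-line starting at $A_{Q-1}$. It follows that both functions $\psi$ are convex and nonincreasing. They are at most $Q$, because $\phi(i,Q-i)\ge\phi(1,1)\ge1$.

Both coordinates of $A_i$ are monotone in $i$. To evaluate $\psi_{j\ell}$ and its right derivative at $p$, find by binary search the last $A_i$ whose first coordinate is at most $p$, and use the boundary piece that follows it. The case of $\psi_{\ell j}$ is symmetric. ∎

### A.4 Proof of Proposition 4

Since $v^\star\ge1$, it suffices to find a feasible point of (2) of cost $(1+O(\delta))v^\star+O(\delta)$, and then divide $\delta$ by an absolute constant.

In parts (i)–(iii) we work with the polygonal problem. We first raise each $b_k$, where necessary, to the left endpoint of the domain of every $\psi_{kk'}$. This leaves the feasible set unchanged, so $b_k\le1+h$ afterwards. Every $\psi_{kk'}$ is now finite on $[b_k,\infty)$.

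**Part (i): trees.** Here $H$ is a forest on $W$. Root one of its components at a vertex $r$. For $x\ge b_v$, let $f_v(x)$ be the least cost of the subtree of $v$ given $y_v=x$, and let $\underline f_v(x)=\min_{x'\ge x}f_v(x')$. For a child $w$ of $v$, let $\chi_w=\max(b_w,\psi_{vw})$. This function is convex and nonincreasing, and
$$f_v(x)=x+\sum_{w\text{ child of }v}\underline f_w(\chi_w(x)).\tag{4}$$

Given $x_r\ge b_r$, compute $x_w=\chi_w(x_v)$ from the root down, together with a subgradient $\sigma_w$ of $\chi_w$ at $x_v$. Then compute from the leaves up
$$D_v=1+\sum_{w\text{ child of }v}\sigma_wD_w^+.$$
We claim that
$$f_v(x)\ge f_v(x_v)+D_v(x-x_v)\qquad\text{for all }x\ge b_v.\tag{5}$$

This is clear for a leaf. If (5) holds for $w$, then
$$\underline f_w(x)\ge\underline f_w(x_w)+D_w^+(x-x_w)\qquad\text{for all }x\ge b_w.\tag{6}$$
When $D_w\ge0$, this is because every $x'\ge x$ satisfies $f_w(x')\ge f_w(x_w)+D_w(x-x_w)$. When $D_w<0$, no point to the left of $x_w$ does better than $x_w$, so $\underline f_w(x_w)=\min f_w$ and (6) again holds. As $D_w^+\ge0$, (6) implies
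$$\underline f_w(\chi_w(x))\ge\underline f_w(x_w)+D_w^+\sigma_w(x-x_v).$$
Summing over the children in (4) proves (5) for $v$.

Now choose $r$ to be a centroid, that is, a vertex whose removal leaves components of at most half the size. One is found in linear time from the subtree sizes. Bisect $[b_r,2K]$, keeping the left half when $D_r\ge0$ at the midpoint and the right half otherwise. If the initial interval contains a minimizer of $f_r$, then by (5) so does every later one. Stop when the length is at most $h$, and fix $y_r$ at the right endpoint. By (4), $f_r(x)-x$ is nonincreasing, so
$$f_r(y_r)\le\min f_r+h.$$

Delete $r$, replace $b_w$ by $\chi_w(y_r)$ for each child $w$, and recurse on the remaining components. By (4), the optimal values of the new components add up to $f_r(y_r)-y_r$.

Consider the sum of the fixed variables and of the optimal values of all remaining components. It starts at $\tilde v$ and grows by at most $h$ per deleted vertex, so it never exceeds $\tilde v+\delta\le2K$. This justifies the initial bisection intervals and bounds the cost of the output, which is feasible by construction.

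There are $O(\ln K)$ levels of recursion. Each has $O(\Lambda)$ bisection steps, and each step costs $O(\Lambda)$ per vertex. Only $O(1)$ numbers per vertex are stored.

**Part (ii): eliminating the neighbors.** Since $H$ is bipartite, $\tilde v$ is the minimum over the box $\prod_{j\in J}[b_j,2K]$ of the convex function
$$\sum_{j\in J}y_j+\sum_{\ell\in W\setminus J}\max\Big\{b_\ell,\max_{j:(j,\ell)\in H}\psi_{j\ell}(y_j)\Big\}.$$
This function takes values in $[0,KQ]$, and a value and a subgradient cost $O(|E|\Lambda)$. The sides of the box have lengths between $K$ and $2K$.

We use the ellipsoid method [14, Theorem 2.4]. Consider a convex function bounded in absolute value by $B$, on a convex body in $\mathbb R^d$ that contains a ball of radius $r_0$ and lies in a ball of radius $r_1$. After $i\ge2d^2\ln(r_1/r_0)$ iterations, the error is at most $2B(r_1/r_0)e^{-i/(2d^2)}$. Each iteration uses one oracle call and $O(d^2)$ further operations. For $d=1$ the method is bisection.

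Here $d=m-1$ and $r_1/r_0\le2\sqrt m$, so $O(m^2\Lambda)$ iterations give error at most $\delta$. This proves (ii).

The last two parts use the following lemma.

**Lemma 1.** *Let $f$ be convex on $[\alpha,\beta]$, let $x\in[\alpha,\beta]$ and let $\omega>0$. Let $\hat f$ be the piecewise-linear interpolant of $f$ on*
$$\Gamma=\big(\{\alpha,\beta,x\}\cup\{x\pm2^i\omega:i=0,1,\dots\}\big)\cap[\alpha,\beta].$$
*Then $\hat f$ is convex and $\hat f\ge f$. If $x'\in[\alpha,\beta]$ satisfies $x'=x$ or $|x'-x|\ge\omega$, then*
$$\hat f\Big(\frac{x+x'}2\Big)\le\frac{f(x)+f(x')}2.$$

*Proof.* The first assertion follows from convexity, and the case $x'=x$ is clear. Otherwise choose $i\ge0$ with $2^i\omega\le|x'-x|<2^{i+1}\omega$. Then $\Gamma$ has a point $p$ between $(x+x')/2$ and $x'$. The chord of $f$ from $x$ to $x'$ is at least $\hat f$ at $x$ and at $p$. By convexity of $\hat f$, the same holds between these two points, and in particular at $(x+x')/2$. ∎

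**Part (iii): covering programs.** We maintain a feasible $\boldsymbol y$ of cost $v\le2K$, starting from $(1+h)\mathbf 1$. In each round, interpolate every $\psi_{j\ell}$, $(j,\ell)\in H$, on $[b_j,3K]$ as in Lemma 1, with $x=y_j$ and $\omega=h$. Extend the interpolant by a constant to the right. The result $\hat\psi_{j\ell}$ is convex, nonincreasing and at least $\psi_{j\ell}$, and it has $O(\Lambda)$ pieces. Therefore
$$\text{minimize}\ \sum_ky'_k\quad\text{subject to}\quad\boldsymbol y'\ge\boldsymbol b,\qquad y'_\ell\ge\hat\psi_{j\ell}(y'_j)\ \ ((j,\ell)\in H)\tag{7}$$
is a covering linear program, meaning that all its data are nonnegative. It has $O(|E|\Lambda)$ nonzero entries, and its feasible points are feasible for the polygonal problem.

Take a solution $\boldsymbol y^\circ$ of the polygonal problem. For each $j\in J$ with $|y^\circ_j-y_j|<h$, raise $y^\circ_j$ to $y_j+h$. The vector remains feasible, has entries at most $3K$, and costs at most $\tilde v+2\delta$. By Lemma 1, $(\boldsymbol y+\boldsymbol y^\circ)/2$ is feasible for (7). The value of (7) is thus at most $(v+\tilde v)/2+\delta$.

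By [15, Theorem 4.7], a covering program with $S$ nonzero entries can be solved within a factor $1+\delta$, with probability at least $9/10$, in expected time $S\delta^{-1}\ln^{O(1)}(S/\delta)$. Run this solver $O(\Lambda)$ times, and keep the cheapest feasible vector among its outputs and $\boldsymbol y$. If any run succeeds, the new cost is at most
$$(1+\delta)\Big(\frac{v+\tilde v}2+\delta\Big).$$
This map of $v$ has slope at most $0.55$ and fixed point $\frac{1+\delta}{1-\delta}(\tilde v+2\delta)$. Hence $O(\Lambda)$ rounds suffice. With a large enough constant in the number of repetitions, all rounds succeed with probability at least $1-(\delta/K)^2$.

**Part (iv): Gaussian rewards.** We work directly with (2). Since
$$\Phi_{j\ell}(p,q)=\frac{(\mu_j-\mu_\ell)^2}{2(1/p+1/q)},$$
the edge constraints become linear after inversion. Put $w_k=2K\Delta_k/(\delta\Delta_{\min})$ and $u_k=w_k/y_k$. The constraints then read
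$$u_j+u_\ell\le\beta_{j\ell}:=\frac{K\theta(\mu_j-\mu_\ell)^2}{s\delta\Delta_{\min}}.$$
With $U_k=\lfloor w_k/\max(b_k,h)\rfloor$, consider the integer program
$$\text{minimize}\ \sum_{k\in W}\frac{w_k}{u_k}\quad\text{subject to}\quad1\le u_k\le U_k,\qquad u_j+u_\ell\le\min\{\lfloor\beta_{j\ell}\rfloor,U_j+U_\ell\}.\tag{8}$$
Its feasible points give feasible points of (2) of the same cost.

Conversely, add $h$ to each entry of a solution of (2). The entries then lie in $[\max(b_k,h),2K]$, so the corresponding $u_k$ are at least $1/\delta$. Rounding them down shows that (8) has value $v_{\mathbb Z}\le(v^\star+\delta)/(1-\delta)$. In particular (8) is feasible, and so is the point $\boldsymbol u=\mathbf 1$. All $w_k$ and $U_k$ are at most $U=2K^2\rho/\delta^2$.

Given a feasible integer vector $\boldsymbol u$ of cost $v$, interpolate $x\mapsto w_k/x$ on $[1,U_k]$ as in Lemma 1, around $u_k$ and with $\omega=1$. The interpolant has the form
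$$\frac{w_k}{U_k}+\sum_{p\in\Gamma_k}c_{kp}(p-x)^+,\qquad0\le c_{kp}\le U,$$
with $O(\ln U)$ integer breakpoints. By Lemma 1, the sum of the interpolants is at most $(v+v_{\mathbb Z})/2$ at the midpoint of $\boldsymbol u$ and an integer optimum.

Round each $c_{kp}$ down to a multiple of $\delta/(KU^2)$. This changes the sum by at most $\delta$. We show below how to find an integer minimizer of the rounded sum over the real polytope of (8). The true cost of such a point is at most $(v+v_{\mathbb Z})/2+\delta$. Starting from $\mathbf 1$, we therefore reach cost $v_{\mathbb Z}+3\delta$ in $O(\ln U)$ rounds.

To find the minimizer, drop the constant terms and scale the weights to integers. Write $u_j=\pi_j-\pi_0$ for $j\in J$ and $u_\ell=\pi_0-\pi_\ell$ for $\ell\in W\setminus J$. Every constraint of (8) now bounds a difference of two coordinates of $\boldsymbol\pi$. Replace each constraint by a linear penalty on its violation, with an integer weight exceeding the objective at $\boldsymbol u=\mathbf 1$. All terms are nonnegative, so an integer minimizer of the penalized objective violates no constraint.

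The penalized objective has the form
$$\sum_{e=(k,k')}c_e(\pi_{k'}-\pi_k-q_e)^+,$$
with $S=O(|E|\ln U)$ terms and integer data of size $U^{O(1)}$. Minimizing it is the linear programming dual of the minimum-cost circulation problem with capacities $c_e$ and costs $q_e$. Take an optimal circulation, and add to its residual graph a source joined to every vertex at cost zero. The shortest-path distances from this source are integers and satisfy complementary slackness, so they form an optimal $\boldsymbol\pi$.

On a graph with $S$ arcs and integer data of size $U^{O(1)}$, an exact minimum-cost circulation takes time $S^{1+o(1)}\ln^2U$ [16, Theorem 1.1]. Shortest paths with negative lengths and no negative cycle take expected time $O(S\ln^8S\ln U)$ [17]. Since $\ln U=O(\Lambda+\ln\rho)$, this proves (iv). ∎

### A.5 Proof of Proposition 5

Write $C=C(m,\boldsymbol\mu)$ and fix a minimizer $s^\star$ of $F$. By Proposition 2, a call at $s$ yields a feasible solution to $P_{GL}$ of value $\hat F(s)\in[F(s),(1+\delta)F(s)]$.

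Start from $[\alpha,\beta]=[0,1]$ and query the two trisection points $p<q$. Keep $[\alpha,q]$ if $\hat F(p)\le\hat F(q)$, and keep $[p,\beta]$ otherwise. Repeat until $\beta-\alpha\le\delta$, then query $\alpha$ and $\beta$. Return the best solution seen.

Suppose that $s^\star$ is discarded at some step. By symmetry, assume that $s^\star\in(q,\beta]$. Then $q$ is a convex combination of $p$ and $s^\star$ with weight at least $1/2$ on $s^\star$. Hence
$$\hat F(p)\le\hat F(q)\le(1+\delta)\frac{C+\hat F(p)}2,$$
which gives $\hat F(p)\le\frac{1+\delta}{1-\delta}C\le(1+4\delta)C$.

Otherwise $s^\star$ lies in the final interval, and there are two cases.

- If $s^\star\ge1/2$, then $V(\beta)\le(\beta/s^\star)V(s^\star)\le(1+2\delta)V(s^\star)$ and $1-\beta\le1-s^\star$. So $F(\beta)\le(1+2\delta)C$.
- If $s^\star<1/2$, then $V(\alpha)\le V(s^\star)$ and $1-\alpha\le(1+2\delta)(1-s^\star)$. So $F(\alpha)\le(1+2\delta)C$.

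In both cases the output has value at most $(1+\delta)(1+2\delta)C\le(1+4\delta)C$. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 3

Define $\Phi^n_{j\ell}$ like $\Phi_{j\ell}$, with $z$ restricted to the points $z_i=\mu_\ell+(i/n)(\mu_j-\mu_\ell)$, $0\le i\le n$. The points $(d_j(z_i),d_\ell(z_i))$ come sorted by their first coordinate, so their lower convex hull takes time $O(n)$. Each evaluation of $\Phi^n_{j\ell}$ then takes time $O(\ln n)$, by binary search on the slopes of the hull.

Let $g^n\ge g$ be the right-hand side of (1) with $\Phi^n$ in place of $\Phi$. Beyond formula (1), the proofs of Theorem 2(i) and (iii) use only that $\Phi$ is continuous, concave, nondecreasing, homogeneous and positive on the open quadrant. The function $\Phi^n$ has all these properties. Taking $\varepsilon=1/n$, we obtain within the stated times a vector with
$$g^n(\boldsymbol\eta)\ge1,\qquad\boldsymbol\eta^\top\boldsymbol\Delta\le(1+1/n)\,C(m,\boldsymbol\mu).$$
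If it costs more than the Lai-Robbins rates, return those rates, which are always feasible. Otherwise $\eta_k\le\mathfrak B$ for all $k$.

Consider $(j,\ell)\in H$. Every $z\in[\mu_\ell,\mu_j]$ has $d_j(z)\ge\kappa$ or $d_\ell(z)\ge\kappa$. So if $\min(\eta_j,\eta_\ell)\ge1/\kappa$, then $\Phi_{j\ell}(\eta_j,\eta_\ell)\ge1$.

If instead $\min(\eta_j,\eta_\ell)<1/\kappa$, round the minimizing $z$ to the grid, towards the mean of the arm with the larger rate. The term of that arm does not increase. The other term increases by at most
$$\min(\eta_j,\eta_\ell)\,\mathfrak A(\mu_j-\mu_\ell)/n\le\mathfrak D/n.$$
Thus $\Phi_{j\ell}(\eta_j,\eta_\ell)\ge\Phi^n_{j\ell}(\eta_j,\eta_\ell)-\mathfrak D/n$.

By (1), the two cases give $g(\boldsymbol\eta)\ge1-\mathfrak D/n$. Since $g$ is homogeneous, $\boldsymbol\eta/(1-\mathfrak D/n)$ is the required solution. ∎

### B.2 Proof of Proposition 6

Let $\boldsymbol\mu$ consist of $(3,1)$ followed by $N$ blocks $(0,0,0,0,0,1,2,1)$, and let $d_k(z)=|z-\mu_k|$. There are $m=N+1$ modes, and $\mathcal O$ is the set of arms of mean $0$. We have $a_k=\Delta_k$ and $\Phi_{j\ell}(p,q)=\min(p,q)$.

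By (1), it is feasible to give rate $1/2$ to arm 2, rate $1$ to the last three arms of each block, and rate $0$ elsewhere. This costs $1+5N\le6N$. The output $\boldsymbol\eta$ of the algorithm therefore costs at most $1+5N+6N\varepsilon$.

Let $r=\min\{1,\min_{k\in\mathcal O}3\eta_k\}$. Feasibility forces $\eta_2\ge1/2$. Within each block, the rates are at least $r/3$, $1-r$ and $1$ on the arms of means $0$, $1$ and $2$ respectively. These lower bounds together cost
$$1+N\big(5r+4(1-r)+1\big)=1+5N+Nr.$$
Hence $r\le6\varepsilon$, and the total cost in excess of the lower bounds is at most $6N\varepsilon$. At least $N/2$ blocks thus have excess at most $12\varepsilon$. In these blocks every rate is at most $1+12\varepsilon$.

Suppose that fewer than $N/(400\varepsilon)$ evaluations were made. Then one of these blocks has a mode $j$ for which $d_j$ was evaluated fewer than $1/(200\varepsilon)$ times. Some open subinterval of $[1,2]$ of length $100\varepsilon$ contains none of these evaluation points. On that subinterval, subtract from $d_j$ a tent function with slopes $\pm1/2$ and height $25\varepsilon$.

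Both instances satisfy Assumptions 1 and 2 with $\mathfrak A=3/2$ and $\kappa\ge1/4$, so $\mathfrak D\le18$. The algorithm cannot tell them apart and returns the same $\boldsymbol\eta$. On the modified instance, taking $z$ at the apex of the tent in (1) gives
$$g(\boldsymbol\eta)\le6\varepsilon+(1+12\varepsilon)(1-25\varepsilon)<1,$$
which contradicts feasibility.

It remains to check that these functions are relative entropies. On $I=(-1,4)$, both instances satisfy $d_k(z)\ge|z-\mu_k|/2\ge(z-\mu_k)^2/8$. Consider the relative entropy of the Gaussian with mean $\mu_k$ and variance $4$ with respect to the Gaussian with mean $z$ and variance $v$. It equals $(z-\mu_k)^2/8$ at $v=4$, is continuous in $v$, and tends to infinity with $v$. A suitable variance $v_k(z)\ge4$ therefore realizes $d_k(z)$. ∎

### B.3 Proof of Proposition 7

Let $g^+\le g$ be the constraint function of $P_{GL}^+$. Every confusing parameter still raises some arm above $\mu^\star$, so $g^+=g$ in the first case of Proposition 1. In the second case we claim that
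$$g^+(\boldsymbol\eta)=\min\Big\{g(\boldsymbol\eta),\ \min_{(k,k')\in E_{\mathcal O}}(\eta_ka_k+\eta_{k'}a_{k'})\Big\}.$$

Raising both ends of an edge of $E_{\mathcal O}$ to $\mu^\star+\zeta$ creates no mode, which gives the upper bound. For the lower bound, let $k$ be an optimal arm of a confusing $\boldsymbol\lambda$. If $k\in W$, or if $k$ is a mode of $\boldsymbol\lambda$, the argument of Appendix A.1 applies unchanged. Otherwise $k\in\mathcal O$ has an optimal neighbor $k'$. The cost is then at least $\eta_ka_k+\eta_{k'}a_{k'}$, and either $k'\in W$ or $(k,k')\in E_{\mathcal O}$. This proves the claim.

Now follow Appendix A.2, writing $\eta_ka_k=1-s+\xi_k$ on $\mathcal O$. The constraints on $\boldsymbol\xi$ are $\boldsymbol\xi\ge0$ and $\xi_k+\xi_{k'}\ge2s-1$ on $E_{\mathcal O}$. The best choice is $(2s-1)^+$ times an optimal fractional vertex cover, which gives the stated value.

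The cover $x_k=1/2$ shows that $\tau\le C_{\mathcal O}/2$. Hence $(1-s)C_{\mathcal O}+(2s-1)^+\tau$ is nonnegative, convex and nonincreasing on $[0,1]$, and equals $(1-s)C_{\mathcal O}$ on $[0,1/2]$. Appendix A.5 uses nothing else about this term. That proof also goes through with a $(1+\delta)$-approximate cover, since $\hat F$ remains within a factor $1+\delta$ of the function being minimized.

The cover is computed only once. On a forest the vertex cover polytope is integral, and the usual leaf-to-root recursion finds an optimum in time $O(K)$. For part (iii), we use the covering solver of [15], repeated as in Appendix A.4. For parts (ii) and (iv), an optimal fractional cover is obtained from a minimum cut in the bipartite double cover of $(\mathcal O,E_{\mathcal O})$ [18]. ∎
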